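# HOW SHARED ARMS REDUCE THE COMPUTATIONAL COST OF MISSPECIFICATION IN HETEROGENEOUS MULTI-AGENT CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $K$ arms in dimension $d$, the standard efficient linear contextual bandit algorithms turn a misspecification level $\varepsilon$ into regret of order $\varepsilon\sqrt{\min\{K,d\}}$ per round. We ask how much of this loss collaboration can remove. We consider $N$ agents with arbitrary catalogs and individual misspecification levels, who see common features and receive bounded, conditionally independent rewards.

For each integer $s\ge1$ we define an explicit *effective level* $\tau_n$ for agent $n$. Our algorithm needs only a lower bound on the levels. It has regret $O_s(\tau_nT)+\tilde O(d^s)$, and it runs in polynomial time when $s$, $N$ and that lower bound are fixed. The additive term hides a factor polynomial in $K$ and exponential in $N$. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, the coefficient $\tau_n$ is optimal among polynomial-time algorithms with such an additive term. This holds whenever $\tau_n\le1/N$, up to a factor depending on $s$ and the number of distinct levels.

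For a common catalog and equal levels,
$$\tau_n=\varepsilon K^{1/(2s+2\lfloor N/2\rfloor)}.$$
Thus two more agents are worth a factor $d$ in the horizon, and $\lceil\log_2K\rceil$ agents reduce the loss to $O(\varepsilon)$ per round.

## 1 INTRODUCTION

Suppose several platforms recommend products from overlapping catalogs. They use one linear model, which fits some platforms better than others. Anonymous (2027) formalizes this setting and summarizes the individual errors $\varepsilon_n$ by a sum weighted by catalog sizes. That paper states a regret bound whose misspecification term is $\varepsilon\sqrt d\,NT$, and asks whether cooperation can reduce this term.

With unlimited computation, cooperation has little to offer. An agent that runs EXP4 alone on a net of parameters has regret $2\varepsilon_nT+\tilde O(\sqrt{KdT})$ (Auer et al., 2002), and order $\varepsilon_nT$ is unavoidable. However, the net has exponential size. The question is therefore what *efficient* agents can achieve together.

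The usual view is that $N$ agents behave like one agent with $NT$ rounds. This view misses an effect. One binary reward gives unbiased estimates only of affine functions of its mean. Rewards of several agents on the same arm in the same round give unbiased estimates of *powers* of the prediction error, and powers expose rare large errors. We quantify this effect for every system of catalogs and levels.

### 1.1 CONTRIBUTION

- **Effective Misspecification Level.** Definition 1 assigns each agent a level $\tau_n$. For a common catalog it is governed by a weighted geometric mean of the smallest levels. Adding an agent never increases $\tau_n$, however poor that agent's model is.
- **Efficient Algorithm.** For bounded, conditionally independent rewards and adaptively chosen features, AW-Pool attains regret $O_s(\tau_nT)+\tilde O(d^s)$ for all agents at once (Theorem 1). It needs a lower bound $\varepsilon_0$ on the levels, and its additive term hides a factor $K^2(C/\varepsilon_0)^{2N+3}$.
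- **Matching Conditional Lower Bound.** Assume the planted constraint satisfaction conjecture, fix the catalogs and levels, and let $d\to\infty$. Polynomial-time algorithms then lose order $\min\{\tau_n,1/N\}$ per round at horizons $d^\alpha$ with $\alpha<s+1/2$ (Theorem 2). The constant depends only on $s$ and the number of distinct levels.

### 1.2 RELATED WORK

**Misspecified Linear Bandits.** Lattimore et al. (2020) show that the factor $\sqrt d$ is necessary when there are too many arms to try. Foster et al. (2020) and Takemura et al. (2021) attain it without knowing $\varepsilon$. SquareCB attains $\sqrt K$ (Foster & Rakhlin, 2020), which is necessary for mean-square misspecification (Krishnamurthy et al., 2021). For uniform misspecification, Amortila et al. (2024) avoid amplification by an estimator that does not appear tractable, and ask about the computational obstacles. Like their method, ours concentrates the regression on points where plausible models disagree.

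**Multi-Agent Bandits.** Yang et al. (2022) study heterogeneous catalogs, and Do et al. (2023) study heterogeneous parameters. In these works and in Anonymous (2027), collaboration reduces estimation error. We know of no earlier result showing how it changes the amplification attainable in polynomial time. We use the model of Anonymous (2027), but none of its theorems.

**Borrowed Techniques.** Products of repeated labels are a known way to estimate moments and model error (Tian et al., 2017; Johnson et al., 2024; Ahdritz et al., 2025). Our algorithm also uses the online Newton step (Hazan et al., 2007) and log-determinant online matrix learning (Christiano, 2014). Deriving sample lower bounds from random constraint satisfaction follows Daniely et al. (2013), and hiding a signal by matching moments follows Diakonikolas et al. (2017).

## 2 PROBLEM FORMULATION

Agent $n\in[N]$ has a catalog $K_n\subseteq[K]$ with $|K_n|\ge2$ and a level $\varepsilon_n\in(0,1]$. There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. In round $t\le T$, an adversary who sees the past chooses features $x_t(i)$ and hidden means $\mu_{t,n}(i)$ satisfying
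$$\|x_t(i)\|\le L,\qquad|\theta^\top x_t(i)|\le\tfrac12,\qquad|\mu_{t,n}(i)-\theta^\top x_t(i)|\le\varepsilon_n ,$$
where $L\ge1$. The agents see the features and simultaneously pull arms $i_{t,n}\in K_n$. They receive rewards in $[-\frac12,\frac12]$ with the corresponding means, conditionally independent across agents. They may communicate freely between pulls. The regret of agent $n$ is
$$R_n(T)=\mathbb E\sum_{t=1}^T\Big(\max_{i\in K_n}\mu_{t,n}(i)-\mu_{t,n}(i_{t,n})\Big).$$
Boundedness and independence of the rewards are our additions to the model of Anonymous (2027).

The *holders* of arm $i$ are the $N_i$ agents whose catalogs contain it. Write their levels in increasing order as $\varepsilon_{i,1}\le\dots\le\varepsilon_{i,N_i}$.

**Definition 1 (Effective level).** For an integer $s\ge1$, let
$$\pi_i(\tau)=\Big(\frac{\varepsilon_{i,1}}{\tau}\Big)^{2s}\prod_{l=1}^{\lfloor N_i/2\rfloor}\min\Big\{1,\frac{\varepsilon_{i,2l}}{\tau}\Big\}^2,\qquad \tau_n=\min\Big\{\tau\ge\varepsilon_n:\sum_{i\in K_n}\pi_i(\tau)\le1\Big\}.$$

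Informally, $\pi_i(\tau)$ is how often an error of size $\tau$ on arm $i$ can be hidden from an efficient learner. Then $\tau_n$ is the largest error that can be hidden somewhere in the catalog in a typical round. As a function of $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$, it is nondecreasing and homogeneous of degree one.

Throughout, $C$ is an absolute constant, and $C_s,c_s>0$ depend only on $s$.

## 3 ALGORITHM

Our method, **Agreement-Weighted Pooling** (AW-Pool), is built on the regressor in Algorithm 1. The regressor receives several labels of one feature vector. The first label has error level at most $\nu_0$, and labels $2l-1$ and $2l$ have level at most $\nu_l$. Empty products equal one.

> **Algorithm 1: Pooled regressor**
>
> **Input:** $s\ge1$, $j\ge0$, and $0<\nu_0\le\dots\le\nu_j\le1$.
>
> Set $D=(d+1)^s$, $\kappa=300\cdot27^j$ and $Q=\kappa+\nu_0^{-1}\prod_{l=1}^j3\nu_l^{-2}$.
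>
> Initialize $\hat\theta=0$, $\Sigma=I_d$, and $V^o=2^{-s-1}Q^{-2}I_D$ for $o\in\{0,+,-\}$.
>
> **Predict:** $\hat\mu(x)$ is $\hat\theta^\top x$ clipped to $[-\frac12,\frac12]$.
>
> **Update** on $x$ and labels $y_1,\dots,y_{\max\{1,2j\}}$:
> 1. Put $\xi_a=y_a-\hat\mu(x)$ and $\omega_l=2+\xi_{2l-1}\xi_{2l}/\nu_l^2$. Put $X^0=\prod_{l=1}^j\omega_l$, $X^\pm=\pm\xi_1/\nu_0$ and $g=\xi_1\prod_{l=2}^j\omega_l$.
> 2. Put $v=(x,-\hat\mu(x))/\nu_0$, $\phi^0=v^{\otimes s}$ and $\phi^\pm=v^{\otimes(s-1)}\otimes(v\pm\kappa e_{d+1})$.
> 3. Put $w=\sum_o(\phi^o)^\top(V^o)^{-1}\phi^o$, $\beta=\min\{1,w\}$ and $\alpha=1/\max\{1,w\}$.
> 4. For each $o$, add $\frac{\alpha}{2Q^2}(\kappa-X^o)\phi^o(\phi^o)^\top$ to $V^o$.
> 5. Let $\theta'$ be the $\Sigma$-norm projection of $\hat\theta$ onto $\{\vartheta:|\vartheta^\top x|\le\frac12\}$. Add $\beta xx^\top$ to $\Sigma$, then set $\hat\theta=\theta'+\beta g\Sigma^{-1}x$.

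When the agents' residuals agree and are large, Step 4 *subtracts* from a Gram matrix. Similar points then have larger leverage $w$, and they receive more weight $\beta$ in the regression. The matrices always remain positive definite, and this limits how much error can go unnoticed.

> **Algorithm 2: AW-Pool**
>
> **Input:** the catalogs, $T$, $s$, and $\varepsilon_0\in(0,1]$.
>
> A *guess* is a vector $\hat{\boldsymbol\varepsilon}$ with entries in $\{\min\{1,2^a\varepsilon_0\}:a=0,1,\dots\}$. Keep one regressor for each guess, agent $n$ and arm $i\in K_n$. It orders the holders of $i$ by their guessed levels, and uses $\nu_0=\hat\varepsilon_{i,1}$ and $\nu_l=\hat\varepsilon_{i,2l}$ for those $l$ with $\hat\varepsilon_{i,2l}\le\tau_n(\hat{\boldsymbol\varepsilon})$.
>
> In each round:
> - With probability $\varepsilon_0$, *audit* a uniformly random arm $i\in[K]$. All its holders pull it, the other agents pull any arms, and all regressors of $i$ are updated.
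> - Otherwise, each agent draws a guess from its own copy of EXP3. It pulls the arm with the largest prediction under that guess and passes the reward to EXP3.

## 4 THEORETICAL FINDINGS

Proofs appear in Appendix B.

### 4.1 UPPER BOUND

**Theorem 1 (Regret of AW-Pool).** *Let $\varepsilon'_n=\max\{\varepsilon_n,\varepsilon_0\}$. For every instance and every agent $n$,*
$$R_n(T)\le C_s\,\tau_n(\boldsymbol\varepsilon')\,T+C_sK^2(C/\varepsilon_0)^{2N+3}\,d^s\log(2LT/\varepsilon_0).$$
*Each round takes $O\big(K(C/\varepsilon_0)^N(d+1)^{2s}\big)$ arithmetic operations.*

The algorithm does not know which agents are accurate. Table 1 compares the terms linear in $T$. The earlier efficient methods have smaller sublinear terms and remain preferable when $\varepsilon$ is very small. Our gain is in the loss that persists.

**Table 1:** Persistent regret per agent and round, for a common catalog and equal levels. Constants and logarithms are omitted, and $s$, $N$, $\varepsilon$ are fixed in the last column.

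| Method or bound | Persistent regret | Time |
|---|---|---|
| Takemura et al. (2021); bound stated for HM-UCB by Anonymous (2027) | $\varepsilon\sqrt d$ | polynomial |
| SquareCB | $\varepsilon\sqrt K$ | polynomial |
| EXP4 on a net | $\varepsilon$ | exponential |
| AW-Pool (Theorem 1) | $\varepsilon K^{1/(2s+2\lfloor N/2\rfloor)}$ | polynomial |
| Conditional lower bound (Theorem 2) | the same, when at most $1/N$ | polynomial |

### 4.2 LOWER BOUND

Because of EXP4, a matching lower bound must be computational. Let $\mathcal D$ be a law on $\{\pm1\}^k$. A *clause* consists of $k$ distinct uniformly random indices $j_1,\dots,j_k\in[d]$ and $k$ signs.

- In the *null* model, the signs are uniform.
- In the model *planted* at $\sigma\in\{\pm1\}^d$, the signs are $b_l\sigma_{j_l}$, with a fresh $b\sim\mathcal D$ for each clause.

Call $\mathcal D$ *$r$-wise uniform* if any $r$ of its coordinates are uniform.

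**Condition 1 (Planted constraint satisfaction).** Fix $r\ge2$, $\delta>0$, and an $r$-wise uniform law $\mathcal D$ with full support. No randomized polynomial-time algorithm using $O(d^{(r+1)/2-\delta})$ clauses identifies the model with probability at least $2/3$, under the null and under every $\sigma$, for all large $d$.

This follows from Conjecture 1.5 of Feldman et al. (2018), since a law with full support contains a constant fraction of uniform noise. Those authors prove corresponding bounds for statistical algorithms. Kothari et al. (2017) prove sum-of-squares lower bounds for the related refutation problem.

**Theorem 2 (Computational lower bound).** *Assume Condition 1. Fix $s$, the catalogs, the levels and an agent $n$, and let $G$ be the number of distinct levels. Let $T=\lfloor d^\alpha\rfloor$ for a rational $0<\alpha<s+\frac12$. Consider any algorithm that runs in time polynomial in $d$ and $T$, even one that knows the levels. For infinitely many $d$, there is an instance on which*
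$$R_n(T)\ge c_s^{\,G}\min\{\tau_n,1/N\}\,T .$$
*The instance has an oblivious adversary, rewards in $\{\pm\frac12\}$, and $L=\lceil\sqrt d\rceil$.*

### 4.3 ON THE OPTIMALITY OF AW-POOL

Fix $s$, the catalogs and the levels. Define the *regret floor* $F_n$ as the infimum of all $a$ for which some polynomial-time algorithm guarantees
$$R_n(T)\le aT+O\big(d^s\,\mathrm{polylog}(dLT)\big)$$
on all instances. The hidden constant may depend on the fixed quantities.

**Corollary 1 (Tightness).** *Under Condition 1,*
$$c_s^{\,G}\min\{\tau_n,1/N\}\le F_n\le C_s\tau_n .$$
*The upper bound is unconditional.*

This follows from Theorem 1 with $\varepsilon_0=\min_n\varepsilon_n$ and Theorem 2 with $\alpha=s+\frac14$. Neither constant depends on the catalog sizes, on their overlaps, or on the ratios between the levels.

## 5 CASE STUDY

Anonymous (2027) states upper bounds of the same form for the following two protocols. Under Condition 1, their regret floors differ.

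### 5.1 NAÏVE MULTI-AGENT BANDITS

Let every catalog be $[K]$, and sort the levels as $\varepsilon_{(1)}\le\dots\le\varepsilon_{(N)}$. Solving the inequality in Definition 1 gives
$$\tau_n=\max\Big\{\varepsilon_n,\ \min_{0\le j\le N/2}\Big(K\,\varepsilon_{(1)}^{2s}\prod_{l=1}^j\varepsilon_{(2l)}^2\Big)^{1/(2s+2j)}\Big\}.$$
This has three consequences.

1. **Agents substitute for samples.** With equal levels, $\tau_n=\varepsilon K^{1/(2s+2\lfloor N/2\rfloor)}$. Adding two agents has the same effect as raising $s$ by one.
2. **Less accurate agents still help.** Take $s=1$, $N=2$ and $\varepsilon_1\le\varepsilon_2\le\varepsilon_1\sqrt K$. The second agent lowers $\tau_1$ from $\varepsilon_1\sqrt K$ to $K^{1/4}\sqrt{\varepsilon_1\varepsilon_2}$.
3. **Logarithmically many agents remove the amplification.** With equal levels, $s=1$ and $N=\lceil\log_2K\rceil$, we have $\tau_n\le2\varepsilon$. For fixed $\varepsilon$ and $\varepsilon_0=\varepsilon$, the regret is $O(\varepsilon T)+\tilde O(\mathrm{poly}(K)\,d)$. Under Condition 1, a single agent cannot achieve an amplification independent of $K$ and $\varepsilon$ for any fixed $s$.

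The third point is not an effect of averaging, which would need order $\varepsilon^{-2}$ agents to bring the noise down to $\varepsilon$.

### 5.2 N-SELECTION MULTI-AGENT BANDITS

Here the agents share the catalog $[K]$, the means and a known level $\varepsilon$, but must pull $N$ distinct arms. Their joint regret is measured against the $N$ best arms. Define its floor as in Section 4.3.

**Corollary 2.** *Suppose $K\ge2N$ and $\varepsilon(K/N)^{1/(2s)}\le1$. Under Condition 1, the floor of the joint regret is $\Theta_s\big(N\varepsilon(K/N)^{1/(2s)}\big)$.*

The exponent no longer improves with $N$. The same is true for disjoint catalogs, where $\tau_n=\varepsilon_n|K_n|^{1/(2s)}$ although $\theta$ is shared. The improvement comes from pulling the *same* arm in the *same* round.

## 6 CONCLUSION AND FUTURE WORK

Under Condition 1, the effective level $\tau_n$ describes how catalogs and individual model errors combine for efficient learners, up to the factors in Corollary 1. Several questions remain:

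- Horizons between $d^{s+1/2}$ and $d^{s+1}$ are not settled.
- We do not know whether the dependence on $G$ in Theorem 2 is necessary.
- We do not know whether the factor $\varepsilon_0^{-O(N)}$ in Theorem 1 is necessary.
- Our algorithm does not handle noise that is correlated across agents.

## A USEFUL FACTS

**Lemma 1 (Rank-one update).** If $V\succ0$ and $a=c\,\phi^\top V^{-1}\phi\ge-\frac12$, then $V+c\phi\phi^\top\succ0$. The log-determinant increases by $\log(1+a)\ge a-a^2$.

**Lemma 2 (EXP3;** Bubeck & Cesa-Bianchi, 2012, Theorem 3.1**).** With $J$ actions and adaptively chosen losses in $[0,1]$, the expected regret of EXP3 against each fixed action is at most $\sqrt{2TJ\log J}$.

**Lemma 3 (Krawtchouk polynomials).** Let $b$ be uniform on $\{\pm1\}^k$ with coordinate average $\bar b$. Then $\mathbb E[\prod_{l\in S}b_l\mid\bar b]$ is a polynomial in $\bar b$ of degree at most $|S|$.

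## B DETAILED PROOFS

### B.1 THE POOLED REGRESSOR

Suppose Algorithm 1 is updated in a random number $T'\le T$ of rounds. Whether an update occurs, its feature $x_t$, and its label means are all determined before the labels are drawn. Write $\mathbb E_t$ for expectation given this information and the past.

The labels lie in $[-\frac12,\frac12]$ and are conditionally independent. Their means are $\theta^\top x_t+e_{t,a}$, where $|e_{t,1}|\le\nu_0$ and $|e_{t,2l-1}|,|e_{t,2l}|\le\nu_l$. Put
$$z_t=\theta^\top x_t-\hat\mu(x_t),\qquad a_s=600^{s+1},\qquad\ell=C_s(j+1)\log(2LT/\nu_0).$$
Sums over $t$ in this subsection range over the updates.

**Proposition 1.** *For every $\tau>0$,*
$$\mathbb E\sum_t|z_t|\,\mathbf 1\{|z_t|>a_s\tau\}\le a_s\tau\Big(\frac{\nu_0}{\tau}\Big)^{2s}\prod_{l=1}^j\Big(\frac{\nu_l}{\tau}\Big)^2\,(1+\mathbb ET')+Q^2D\ell .$$

*Proof.* Since $|\xi_a|\le1$, we have $|\kappa-X^o|\le Q$ and $|g|\le\nu_0Q$. Each update in Step 4 of Algorithm 1 therefore has $|a|\le1/(2Q)$ in Lemma 1, so every $V^o$ stays positive definite.

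For a suitable $C_s$, bounding the traces shows that $\log\det\Sigma\le d\ell$ and that each $\log\det V^o$ grows by at most $D\ell$ in total. We drop the index $t$ where convenient and write $u=z/\nu_0$ and $\delta=e_1/\nu_0$.

**Step 1: what a pair measures.** Let $r=z/\nu_l$. By independence,
$$\bar\omega_l:=\mathbb E_t\omega_l=2+(r+\delta')(r+\delta'')\quad\text{for some }|\delta'|,|\delta''|\le1 .$$
The product is at least $-1$ always, and at least $(|r|-1)^2$ when $|r|\ge1$. Hence
$$\max\{1,r^2/2\}\le\bar\omega_l\le2+(|r|+1)^2,\qquad|r|\le|u|.\tag{1}$$
Put $P=\prod_{l=2}^j\bar\omega_l\ge1$ and $H=(1+u^2)P$. Independence and (1) give
$$\mathbb E_tX^0=\prod_{l=1}^j\bar\omega_l,\qquad|\mathbb E_tX^o|\le4H\ \text{ for all }o,\qquad\mathbb E_tg=\nu_0(u+\delta)P.\tag{2}$$

**Step 2: the weighted error is small.** The projection satisfies $x^\top\theta'=\hat\mu(x)$. It does not increase the $\Sigma$-distance to $\theta$, because $\theta$ lies in the slab. Denoting updated quantities by a subscript $+$, we get
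$$\|\hat\theta_+-\theta\|_{\Sigma_+}^2\le\|\hat\theta-\theta\|_\Sigma^2+\beta z^2-2\beta gz+\beta^2g^2x^\top\Sigma_+^{-1}x .$$
Also $\beta x^\top\Sigma_+^{-1}x\le\log(\det\Sigma_+/\det\Sigma)$. Summing, and using $\|\theta\|\le1\le\nu_0Q$, gives
$$\sum_t\beta_t\,\nu_0^{-2}(g_tz_t-z_t^2/2)\le Q^2d\ell .\tag{3}$$

The conditional mean of $\nu_0^{-2}(gz-z^2/2)$ is $Y=u(u+\delta)P-u^2/2$. There are two cases.

- If $|u|\ge4$, then $Y\ge u^2P/4\ge H/5$.
- If $|u|<4$, then $P\le27^j$ by (1). So $H\le17\cdot27^j$ and $Y\ge-27^j/4-8$.

In both cases $H\le5Y+\kappa/5$. With $W=\mathbb E\sum_t\beta_t$, inequality (3) yields
$$\mathbb E\sum_t\beta_tH_t\le\kappa W/5+5Q^2d\ell.\tag{4}$$

**Step 3: few updates have large leverage.** Note that $\alpha w=\beta$. By Lemma 1 and (2), the conditional expected increase of $\sum_o\log\det V^o$ is at least
$$\frac{\beta}{2Q^2}(\kappa-4H)-\frac{\beta^2}{4Q^2}\ge\frac{\beta}{2Q^2}\Big(\kappa-\frac12-4H\Big).$$
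The total increase is at most $3D\ell$. Combining this with (4) gives
$$(\kappa/5-1/2)W\le20Q^2d\ell+6Q^2D\ell .$$
Since $\kappa\ge300$, we conclude that
$$\mathbb E\,\#\{t:w_t>1\}\le W\le Q^2D\ell.\tag{5}$$

**Step 4: the other updates have small high moments.** Let $U=(\theta,1)^{\otimes s}$. Then $\|U\|^2\le2^s$, and
$$\langle U,\phi^0\rangle=u^s,\qquad\langle U,\phi^\pm\rangle=u^{s-1}(u\pm\kappa).$$
Positive definiteness of the final $V^o$, tested on $U$, gives
$$\sum_t\alpha_t(X_t^o-\kappa)\langle U,\phi_t^o\rangle^2\le1.\tag{6}$$

Add (6) for $o=+$ and $o=-$. The combined summand has conditional mean
$$2\kappa\alpha\,u^{2s-2}\big(2u(u+\delta)-u^2-\kappa^2\big)\ge2\kappa\alpha\Psi,\qquad\text{where }\Psi=u^{2s-2}(u^2-2|u|-\kappa^2).$$
Thus $\mathbb E\sum_t\alpha_t\Psi_t\le1$. If $|u|\ge2\kappa$, then $\Psi\ge u^{2s}/2$. Otherwise $\Psi\ge-(2\kappa)^{2s}/2$. In both cases $u^{2s}\le2\Psi+2(2\kappa)^{2s}$, so
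$$\mathbb E\sum_t\alpha_tu_t^{2s}\le2+2(2\kappa)^{2s}\,\mathbb ET' .$$

Now (6) for $o=0$ gives
$$\mathbb E\sum_t\alpha_tu_t^{2s}\prod_{l=1}^j\bar\omega_{t,l}\le1+\kappa\,\mathbb E\sum_t\alpha_tu_t^{2s}\le(2\kappa)^{2s+1}(1+\mathbb ET').$$
Let $p=2s+2j$. We have $\alpha_t=1$ when $w_t\le1$, and $2^j(2\kappa)^{2s+1}\le a_s^p$. By the lower bound in (1),
$$\mathbb E\sum_{t:\,w_t\le1}z_t^p\le a_s^p\,\nu_0^{2s}\prod_{l=1}^j\nu_l^2\,(1+\mathbb ET').\tag{7}$$

To finish, when $w_t\le1$ apply (7) with the bound $|z|\mathbf 1\{|z|>a_s\tau\}\le a_s\tau\,(z/(a_s\tau))^p$. When $w_t>1$, apply (5) with $|z_t|\le1$. ∎

### B.2 PROOF OF THEOREM 1

Choose the guess with $\varepsilon'_a\le\hat\varepsilon_a\le2\varepsilon'_a$ for every agent $a$. Put $\tau=\tau_n(\hat{\boldsymbol\varepsilon})\le2\tau_n(\boldsymbol\varepsilon')$. Regret is at most one per round, so we may assume $\tau\le1$.

For $i\in K_n$, let $z_t(i)$ be the error of the corresponding regressor in round $t$, and put
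$$E_t(i)=|z_t(i)|\,\mathbf 1\{|z_t(i)|>a_s\tau\}.$$
This regressor satisfies the hypotheses of Proposition 1. The product appearing there equals $\pi_i(\tau)$ for the guessed levels.

The variable $E_t(i)$ is determined before the audit decision, and arm $i$ is audited with probability $\varepsilon_0/K$. Therefore
$$\mathbb E\sum_{t=1}^TE_t(i)\le a_s\tau\,\pi_i(\tau)\Big(T+\frac K{\varepsilon_0}\Big)+\frac K{\varepsilon_0}Q^2D\ell.\tag{8}$$

In round $t$, the greedy arm under this guess has regret at most
$$2\varepsilon_n+2\max_{i\in K_n}|z_t(i)|\le2\tau+2a_s\tau+2\sum_{i\in K_n}E_t(i).$$
We have $\sum_{i\in K_n}\pi_i(\tau)\le1$. Since $2j\le N$, we also have $Q^2\le(C/\varepsilon_0)^{2N+2}$. By (8), the total expected regret of the greedy arms is at most $(2+4a_s)\tau T$ plus the additive term of the theorem.

Audits cost at most $\varepsilon_0T\le\tau T$ in expectation. There are $J\le(2/\varepsilon_0)^N$ guesses. Treating all losses as zero in audit rounds, Lemma 2 bounds the cost of selecting guesses by
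$$\sqrt{2TJ\log J}\le\varepsilon_0T+J^2/\varepsilon_0 .$$
Adding the three contributions proves the regret bound.

There are at most $JNK$ regressors. Each costs $O(D^2+N)$ operations per round when inverses are maintained by rank-one updates. ∎

### B.3 HIDING A LARGE REWARD

Fix one arm. In this subsection, number its holders $1,\dots,m$ so that $\varepsilon_1\le\dots\le\varepsilon_m$, and write $\pi$ for $\pi_i$. Assume $\varepsilon_1\le1/(8N)$.

Let $B=B(s)\ge\sqrt{4s+2}$ be a constant chosen later, and let $k$ be the least even integer with $k\ge(B/(4\varepsilon_1))^2$. Then
$$k\ge(2s+N)/\varepsilon_1,\qquad\sqrt k\le B/(2\varepsilon_1).\tag{9}$$
For $b\in\{\pm1\}^k$, the variable $z=\bar b/4$ takes values in $Z=\frac1{2k}\mathbb Z\cap[-\frac14,\frac14]$. It will be the linear part of the reward, and $f_a$ will be the mean reward of holder $a$.

Call a finite measure $M$ on pairs $(z,f)\in Z\times[-\frac14,\frac14]^m$ *silent* if $|f_a-z|\le\varepsilon_a$ for all $a$ on its support, and
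$$\int q(z)\prod_{a\in I}f_a\,dM=0\quad\text{for all nonempty }I\subseteq[m]\text{ and all polynomials }q\text{ of degree at most }2s.$$
Sums of silent measures are silent. Define the *cost* of $M$ as
$$\Phi(M)=\int\max\{1,|z|/\varepsilon_1\}^{2s}\,dM .$$

**Lemma 4 (Cancellation across scales).** *Let $\varepsilon_1<\tau\le\frac14$ and $h=2s+\#\{a:\varepsilon_a<\tau\}$. Let $\mu$ be a symmetric measure on $Z\cap[-\tau,\tau]$ with total mass $\|\mu\|$. Then there is a silent $M$ whose $z$-marginal dominates $\mu$ and whose cost satisfies*
$$\Phi(M)\le60^{Gh}\,\|\mu\|/\pi(\tau).$$

*Proof.* Set $f_a=0$ throughout for holders with $\varepsilon_a\ge\tau$. This is allowed because every point used below has $|z|\le\tau$.

Group the remaining holders by their distinct levels $\rho_1<\dots<\rho_\Gamma$, where $\Gamma\le G$. Let $g_\gamma$ be the size of group $\gamma$, and put
$$h_\gamma=2s+g_1+\dots+g_\gamma,\qquad p_\gamma=2\lfloor h_\gamma/2\rfloor,\qquad\rho_0=\rho_1,\qquad\rho_{\Gamma+1}=\tau .$$

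Let $M_{\Gamma+1}$ be $\mu$ with $f_a=z$ for all grouped holders. We build $M_\gamma$ from $M_{\gamma+1}$ for $\gamma=\Gamma,\dots,1$. We maintain two properties of $M_{\gamma+1}$:

- its $z$-marginal $\mu_{\gamma+1}$ is symmetric;
- on its support, $f_a=z$ for all holders in groups $1,\dots,\gamma$.

For $0\le\gamma\le\Gamma$, define
$$\Phi_\gamma=\int\max\{1,|z|/\rho_\gamma\}^{p_\gamma}\,d\mu_{\gamma+1}.$$

*Interpolation.* Write $\rho=\rho_\gamma$ and $r=h_{\gamma-1}$. By (9), some multiple $\Delta$ of $1/(2k)$ lies in $[\rho/(4r),\rho/(2r)]$. Let $\ell_0,\dots,\ell_r$ be the Lagrange basis for the nodes $0,\Delta,\dots,r\Delta$. View these as polynomials in $z/\rho$. The absolute values of all their coefficients sum to at most
$$\sum_{t=0}^r\frac{(3/2)^r(4r)^r}{t!\,(r-t)!}=\frac{(12r)^r}{r!}\le33^r .$$
For each nonempty subset $I$ of group $\gamma$, put
$$c_{I,t}=\int\ell_t(z)\,(2z/\rho)^{|I|}\,d\mu_{\gamma+1}.$$
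Odd powers of $z$ integrate to zero, and the even powers that occur have degree at most $p_\gamma$. Hence
$$\sum_{I,t}|c_{I,t}|\le33^r\,3^{g_\gamma}\,\Phi_\gamma\le33^{h_\gamma}\Phi_\gamma.\tag{10}$$

*New mass.* For each pair $(I,t)$ we add two pieces, each of mass $|c_{I,t}|$. On both pieces, lower groups have $f_a=z$, higher groups have $f_a=0$, and group $\gamma$ has $f_a=\pm\rho/2$.

- The first piece is at $z=t\Delta$. The signs of group $\gamma$ are uniform, conditioned on their product over $I$ being $-\operatorname{sign}(c_{I,t})$.
- The second piece is at $z=-t\Delta$, with uniform signs. It restores the symmetry of the $z$-marginal.

Since $|z|\le\rho/2$ on the new mass, the constraints $|f_a-z|\le\varepsilon_a$ hold.

Let $I$ be a nonempty subset of group $\gamma$, and let $\deg q\le r$. Only the first pieces indexed by this $I$ contribute to the integral of $q(z)\prod_{a\in I}f_a$ over the new mass. Their contribution is
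$$-(\rho/2)^{|I|}\sum_tq(t\Delta)\,c_{I,t}=-\int q(z)\,z^{|I|}\,d\mu_{\gamma+1}.$$
This cancels the contribution of $M_{\gamma+1}$, so
$$\int q(z)\prod_{a\in I}f_a\,dM_\gamma=0\qquad(\deg q\le h_{\gamma-1}).\tag{11}$$

*Silence.* Take $M=M_1$. Given a nonempty set of grouped holders, let $\gamma$ be the highest group it meets. The product of its $f_a$ vanishes on all mass added after $M_\gamma$. On $M_\gamma$, each factor from a lower group equals $z$. Absorbing these factors into $q$ leaves a polynomial of degree at most $h_{\gamma-1}$, so (11) applies. Thus $M$ is silent.

*Cost.* The integrand of $\Phi_{\gamma-1}$ is at most $(\rho_\gamma/\rho_{\gamma-1})^{p_{\gamma-1}}$ times that of $\Phi_\gamma$. The latter integrand equals one on the new mass. By (10),
$$\Phi_{\gamma-1}\le(1+2\cdot33^{h_\gamma})(\rho_\gamma/\rho_{\gamma-1})^{p_{\gamma-1}}\Phi_\gamma\le60^h(\rho_\gamma/\rho_{\gamma-1})^{p_{\gamma-1}}\Phi_\gamma .$$
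Moreover $\Phi_\Gamma\le\|\mu\|(\tau/\rho_\Gamma)^{p_\Gamma}$ and $\Phi_0=\Phi(M)$. Finally,
$$\prod_{\gamma=1}^\Gamma\Big(\frac{\rho_{\gamma+1}}{\rho_\gamma}\Big)^{p_\gamma}=\Big(\frac{\tau}{\rho_1}\Big)^{2s}\prod_{\gamma=1}^\Gamma\Big(\frac{\tau}{\rho_\gamma}\Big)^{p_\gamma-p_{\gamma-1}}=\frac1{\pi(\tau)},$$
because $p_\gamma-p_{\gamma-1}$ is twice the number of even-numbered holders in group $\gamma$. ∎

**Lemma 5 (Hidden reward).** *There is $\Lambda_s\ge1$ with the following property. For $\varepsilon_1<\tau\le1/(8N)$, there is a law of $(b,f,y)$ in which, given $(b,f)$, the rewards $y_a\in\{\pm\frac12\}$ are independent with means $f_a$, and:*

*(a) $|f_a-\bar b/4|\le\varepsilon_a$ for every holder $a$;*

*(b) $y$ is uniform, and given any $y$, the law of $b$ is $2s$-wise uniform with full support;*

*(c) $\Pr(\bar b/4\ge3\tau/4)\ge\pi(\Lambda_s^G\tau)$.*

*Proof.* Put $\zeta=\sqrt k\,\bar b=4\sqrt k\,z$, and let $\mathsf U$ be the law of $z$ when $b$ is uniform.

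**Completing a silent measure of small cost.** We claim there is $\eta_s>0$ such that every silent $M$ with $\Phi(M)\le\eta_s$ is dominated by a silent probability measure whose $z$-moments agree with those of $\mathsf U$ up to degree $2s$.

To see this, add mass with $f=0$ and with density $\mathbf 1\{|\zeta|\le B\}+q(\zeta)\mathbf 1\{|\zeta|\le1\}$ relative to $\mathsf U$. Here $q$ is the polynomial of degree at most $2s$ solving
$$\mathbb E_{\mathsf U}\big[q(\zeta)\zeta^t\mathbf 1\{|\zeta|\le1\}\big]=\mathbb E_{\mathsf U}\big[\zeta^t\mathbf 1\{|\zeta|>B\}\big]-\int\zeta^t\,dM,\qquad0\le t\le2s.\tag{12}$$

By the central limit theorem, the matrix of this linear system converges to a positive definite matrix as $k\to\infty$. So for $k\ge k_0(s)$, the supremum of $|q|$ on $[-1,1]$ is at most $C_s$ times the largest absolute right-hand side. This $C_s$ does not depend on $B$.

Choose $B$ so large that $k\ge k_0(s)$ and the first term on the right of (12) is at most $1/(2C_s)$ in absolute value. This is possible uniformly in $k$, because $\zeta$ is sub-Gaussian. By (9), the second term is at most $(2B)^{2s}\Phi(M)$ in absolute value. For small $\eta_s$ we therefore have $|q|\le1$ on $[-1,1]$, and the added density is nonnegative.

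The added mass has $|z|\le\varepsilon_1$ and $f=0$, so it is silent. Equation (12) gives the required moments, including total mass one. This proves the claim.

**Inserting the large reward.** By (9), there is $z^*\in Z\cap[3\tau/4,\tau]$. Apply Lemma 4 to the measure with mass $\pi(\Lambda_s^G\tau)$ at each of $\pm z^*$.

Let $h$ be as in that lemma and let $p=2\lfloor h/2\rfloor\ge h/2$. Definition 1 gives $\pi(\Lambda_s^G\tau)\le\Lambda_s^{-Gp}\pi(\tau)$. The cost is therefore at most $2(3600/\Lambda_s)^{Gp}$, which is at most $\eta_s/2$ for large $\Lambda_s$.

Apply Lemma 4 again, with $\frac14$ in place of $\tau$, to a positive multiple of $\mathsf U$ small enough that the cost is at most $\eta_s/2$. Add the two silent measures and complete their sum using the claim. Given $(z,f)$, draw $b$ uniformly subject to $\bar b=4z$. Properties (a) and (c) hold by construction.

For (b), note that $\Pr(y\mid b,f)=\prod_a(\frac12+2y_af_a)$. Expand this product. Lemma 3, silence and the matched moments show that, for every $|S|\le2s$ and every $y^*$,
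$$\mathbb E\Big[\mathbf 1\{y=y^*\}\prod_{l\in S}b_l\Big]=2^{-m}\,\mathbf 1\{S=\emptyset\}.$$
Every $b$ has positive probability because of the multiple of $\mathsf U$. Every $y$ has positive probability given $(b,f)$ because $|f_a|\le\frac14$. ∎

### B.4 PROOF OF THEOREM 2

Scaling all levels down only restricts the class of instances. By homogeneity, it suffices to assume $\tau_n\le1/(8N)$ and prove $R_n(T)\ge\tau T/12$, where $\tau=\tau_n/\Lambda_s^G$.

If $\varepsilon_n>\tau/4$, use zero features. Give agent $n$ independent uniform means $\pm\varepsilon_n$ for each arm and round, and give the other agents mean zero. Every algorithm then loses at least $\varepsilon_n/2\ge\tau/8$ per round.

Now suppose $\varepsilon_n\le\tau/4$. Then $\tau_n>\varepsilon_n$, so $\sum_{i\in K_n}\pi_i(\tau_n)=1$.

**The instance.** Fix $\sigma\in\{\pm1\}^d$ and put $\theta=\sigma/L$. In each round, independently for each $i\in K_n$, draw $(b,f)$ from Lemma 5 for arm $i$, and let $k_i$ be the length of $b$. Choose uniformly random indices $j_l$, distinct within and across arms, and set
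$$x_t(i)=\frac{L}{4k_i}\sum_{l=1}^{k_i}b_l\sigma_{j_l}e_{j_l}.\tag{13}$$
The holders of $i$ have mean rewards $f$. Arms outside $K_n$ have zero features and zero means. Since $\theta^\top x_t(i)=\bar b/4$, this is a valid instance, and all features and means can be drawn in advance.

Let $i_0\in K_n$ minimize $\pi_i(\tau_n)$. The other arms of $K_n$ have $\sum_i\pi_i(\tau_n)\ge\frac12$. By Lemma 5(c), with probability at least $1-e^{-1/2}>\frac13$, one of them has mean at least $3\tau/4-\varepsilon_n\ge\tau/2$ for agent $n$.

Consider the rule that selects such an arm when one exists, and selects $i_0$ otherwise. The mean of $i_0$ is independent of the other arms and has expectation zero by Lemma 5(b). Hence
$$\mathbb E\max_{i\in K_n}\mu_{t,n}(i)\ge\tau/6.\tag{14}$$

**The reduction.** Let $\mathcal D_{i,y}$ be the law of $b$ given $y$ for arm $i$. Let $\mathcal D$ be the product of these laws over all $i\in K_n$ and all $y$. It is $2s$-wise uniform, has full support, and does not depend on $d$.

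We simulate one round from one clause. Draw a uniform table of rewards $\pm\frac12$, with one entry for each arm and holder. For $i\in K_n$, let $y_i$ be the reward vector of arm $i$. Build $x_t(i)$ as in (13) from the indices and signs in block $(i,y_i)$ of the clause. Show the features to the algorithm, and answer its pulls from the table.

After $T$ rounds, choose a uniformly random round and accept if agent $n$ received $+\frac12$ in it. The acceptance probability is $\frac12$ plus the expected average reward of agent $n$.

- **Null model.** The current table is independent of the current features and of the past. The acceptance probability is exactly $\frac12$.
- **Planted model.** By Lemma 5(b), the features and tables have exactly the law of the instance above. If $R_n(T)\le\tau T/12$ on all instances, then (14) shows that the acceptance probability is at least $\frac12+\tau/12$, for every $\sigma$.

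The number $\tau$ does not depend on $d$. A constant number of repetitions with fresh clauses therefore distinguishes the two models with probability at least $2/3$, in polynomial time, from $O(d^\alpha)$ clauses. If the regret guarantee held for all large $d$, this would contradict Condition 1 with $r=2s$. ∎

### B.5 PROOF OF COROLLARY 2

**Upper bound.** Use one regressor per arm, with $j=0$ and $\nu_0=\varepsilon$. With probability $\varepsilon$, one agent audits a uniformly random arm while the others pull distinct remaining arms. Otherwise, the agents pull the $N$ arms with the largest predictions.

Put $\tau=\varepsilon(K/N)^{1/(2s)}$ and define $E_t(i)$ as in Section B.2. A greedy round has joint regret at most
$$2N\varepsilon+2Na_s\tau+\sum_iE_t(i).$$
Apply (8) with $\varepsilon_0=\varepsilon$ and $\sum_i\pi_i(\tau)=K(\varepsilon/\tau)^{2s}=N$. Audits cost at most $N\varepsilon T$. The joint regret is thus $O_s(N\tau T)+\tilde O(d^s)$.

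**Lower bound.** Form $N$ disjoint blocks of $\lfloor K/N\rfloor\ge2$ arms, and give any leftover arms zero features and means. On each block, use the one-agent instance of Section B.4, with a common $\sigma$. No arm is pulled twice in a round, so the simulation needs only one reward per arm, and Lemma 5 with one holder suffices.

The sum of the $N$ best means is at least the sum of the block maxima. By (14), or by the zero-feature instance in the first case of Section B.4, its expectation is at least $c_sN\varepsilon(K/N)^{1/(2s)}$. Run the same reduction, now accepting according to the reward of a uniformly random agent in a uniformly random round. Taking $T=\lfloor d^{s+1/4}\rfloor$ gives the claim. ∎
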